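# Convex Menus for Truthful Mechanisms: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The PFM-Net framework for automated mechanism design rests on a characterization: truthful mechanisms are equivalent to full-menu mechanisms whose prices, net of a known term, are convex and are non-positive at the empty bundle. Its proof takes the Fenchel conjugate of each player's indirect utility. We give a proof without conjugates. The player may **mix** the contracts of the given mechanism and then **adjust** the resulting bundle for a linear fee. One inequality shows that neither option helps her, and the resulting prices are convex by the triangle inequality. The equivalence holds at every type profile, and the type spaces need only be bounded.

## 1 Introduction

Optimizing over truthful mechanisms is easier when truthfulness is built into their representation. The paper *Learning-based Mechanism Design: Truthful, Expressive and Efficient Continuum Approaches for Utility Maximization*, cited below as [PFM], obtains such a representation in its main result, Theorems 3.4 and 3.5. The substantive direction is to price every feasible bundle, finitely and convexly, without disturbing any player's choice.

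Earlier arguments are of two kinds. **Taxation-based arguments** (Hammond, 1979; Rochet, 1985) offer the outcomes of the mechanism as a menu. They leave unused bundles unpriced. **Conjugate-based arguments** (Hart & Reny, 2015; Ben Moshe et al., 2022; [PFM]) price each bundle by a supremum over all types. The shortest version we know is that of Hart & Nisan (2026, Sections 2–3). To obtain the theorem this way, one uses incentive compatibility twice: to show that the supremum returns the original payments, and to show that it is finite.

**Our Contributions** We define the price as an infimum over ways of obtaining a bundle from the existing contracts. Such a price is automatically below $+\infty$ and automatically at most the original payment. Only a lower bound remains, and a single one gives finiteness, the correct payments and the optimality of the assigned bundles. Individual rationality is handled by including the null contract. The proof uses only the Cauchy–Schwarz and triangle inequalities.

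Convex hulls and Lipschitz extension by an infimum are classical tools, credited in Appendix A. The contribution is the short proof they give here. It is considerably shorter than the proof in [PFM]. Its advantage over the argument of Hart and Nisan, which is already brief, is modest and is itemized in Section 5.

## 2 Problem Setting

**The model** There are $n$ players and $m$ items. Player $i$ has a type $t_i$ in a non-empty compact convex set $\mathcal T_i\subseteq\mathbb R^m$. She receives a bundle from a convex, possibly unbounded set $\mathcal X_i\subseteq\mathbb R^m$ containing $0$. Put $\mathcal T=\prod_i\mathcal T_i$ and $\mathcal X=\prod_i\mathcal X_i$. The type profile $\boldsymbol t$ has an arbitrary distribution $\mathcal F$ on $\mathcal T$.

**Quasi-linear utilities** Player $i$ values a bundle $y$ at
$$v_i(y;t_i)=\langle t_i,y\rangle+c_i(y),$$
where $c_i:\mathcal X_i\to\mathbb R$ is known and $c_i(0)=0$. We need no regularity of $c_i$. Her utility is her value minus her payment.

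**Truthful direct mechanisms** A direct mechanism is a pair of maps $\boldsymbol x:\mathcal T\to\mathcal X$ and $\boldsymbol p:\mathcal T\to\mathbb R^n$. It is *truthful* if the following hold for all $i$, $\boldsymbol t\in\mathcal T$ and $s\in\mathcal T_i$:
$$v_i(x_i(\boldsymbol t);t_i)-p_i(\boldsymbol t)\ \ge\ v_i(x_i(s,\boldsymbol t_{-i});t_i)-p_i(s,\boldsymbol t_{-i}),\tag{IC}$$
$$v_i(x_i(\boldsymbol t);t_i)-p_i(\boldsymbol t)\ \ge\ 0.\tag{IR}$$

## 3 Characterization of Truthful Mechanisms

We keep the terminology and theorem numbers of [PFM].

**Definition 3.1** (Menu mechanisms and equivalence). A *menu mechanism* specifies, for each $i$ and $\boldsymbol t_{-i}$, a non-empty set $Y_i(\boldsymbol t_{-i})\subseteq\mathcal X_i$, a real-valued price $P_i(\cdot\,;\boldsymbol t_{-i})$ on that set, and, for each $t_i$, a choice
$$x_i(\boldsymbol t)\in\operatorname*{arg\,max}_{y\in Y_i(\boldsymbol t_{-i})}\ \big[v_i(y;t_i)-P_i(y;\boldsymbol t_{-i})\big].$$
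Player $i$ receives $x_i(\boldsymbol t)$ and pays its price. The mechanism is *full-menu* if $Y_i(\boldsymbol t_{-i})=\mathcal X_i$ always.

Two mechanisms are *equivalent* if their allocations and payments agree $\mathcal F$-almost surely. Two classes are equivalent if each member of either class is equivalent to a member of the other.

As in [PFM, Definition B.2 and Appendix D.1], the choice may be any maximizer. Section 5 discusses ties.

**Definition 3.2** (Pricing rule decomposition). A full-menu mechanism has this property if $P_i(\cdot\,;\boldsymbol t_{-i})-c_i$ is convex on $\mathcal X_i$ for all $i$ and $\boldsymbol t_{-i}$.

**Definition 3.3** (No-buy-no-pay). A full-menu mechanism has this property if $P_i(0;\boldsymbol t_{-i})\le0$ for all $i$ and $\boldsymbol t_{-i}$.

**Theorem 3.4.** *These three classes are equivalent:*

1. *direct mechanisms satisfying (IC);*
2. *menu mechanisms;*
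3. *full-menu mechanisms with pricing rule decomposition.*

**Theorem 3.5.** *These two classes are equivalent:*

1. *truthful direct mechanisms;*
2. *full-menu mechanisms with pricing rule decomposition and no-buy-no-pay.*

Appendix B.1 proves both theorems together, with agreement at every type profile.

## 4 Methodology

Fix a player and the other players' types, and suppress both from the notation.

**Contracts** Let $(z,r)$ denote the contract "receive $z$ and pay $c(z)+r$". It gives type $t$ the utility $\langle t,z\rangle-r$, which is linear in the contract. A direct mechanism assigns to type $t$ the contract $(x(t),q(t))$, where $q(t)=p(t)-c(x(t))$.

**Mixing** Let $S$ be the set of assigned contracts, together with $(0,0)$ if the mechanism satisfies (IR). Let $C$ be the convex hull of $S$.

**Adjusting** Put $L=\sup_{t\in\mathcal T}\|t\|<\infty$, where $\|\cdot\|$ is the Euclidean norm. The player may take any contract in $C$ and change its bundle at a fee of $L$ per unit of distance. The net price of a bundle $y$ is then
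$$f(y)=\inf_{(z,r)\in C}\big[\,r+L\|y-z\|\,\big].\tag{1}$$

The full menu charges $c(y)+f(y)$. Mixing does not help the player because her utility is linear. Adjusting does not help because the fee is at least her gain.

## 5 Justification of the Approach

**Comparison with conjugate-based proofs** Those proofs introduce the indirect utility $u(t)=\langle t,x(t)\rangle-q(t)$ and use the net price
$$g(y)=\sup_{t\in\mathcal T}\big[\langle t,y\rangle-u(t)\big].$$
The table shows how each route meets the requirements of the theorems. Inequality (2) is the one estimate in Appendix B.1 that involves incentives.

| Requirement | Conjugate price $g$ | Price $f$ in (1) |
|---|---|---|
| No bundle gives type $t$ more than $u(t)$, so the price exceeds $-\infty$ | By definition | Inequality (2) |
| The price of $x(t)$ is at most $q(t)$ | Rearrange (IC) for all other types | By definition |
| The price is below $+\infty$ | Estimate using (IC) and boundedness | By definition |
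| The price of $0$ is at most $0$ | Evaluate at $0$ and use (IR) | By definition |
| The price is convex | Supremum of affine functions | Triangle inequality |

Three separate appeals to the incentive constraints thus become one. The finiteness estimate is needed because menu prices are real-valued. It is left implicit in [PFM], while Hart & Nisan (2026) allow unbounded types and infinite prices. We also skip their preliminary step of defining a price on the range of the allocation rule.

The two prices are different functions. Take $\mathcal T=[1,2]$, $\mathcal X=[0,1]$ and $c=0$, and give the item to every type for free. On $\mathcal X$ we get $g(y)=y-1$ and $f(y)=0$.

**Tie-breaking** For general $\mathcal F$, the choice among maximizers must be part of the mechanism. For example, take $\mathcal T=\mathcal X=[0,1]$ and $c=0$, and post the price $1/2$. Let $\mathcal F$ be an equal mixture of the uniform distribution and an atom at $1/2$. Every equivalent menu contains $(0,0)$ and $(1,1/2)$, and the type at the atom is indifferent between them.

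When $\mathcal F$ has a density, the choice does not matter. This is a standard fact, which we prove for completeness. The proof of the theorems does not use it.

**Proposition 5.1.** *Suppose that $\mathcal F$ has a Lebesgue density and that a menu mechanism has a Borel allocation rule. Then almost surely every player has exactly one optimal bundle. Hence all ways of breaking ties give equivalent mechanisms.*

## References

[PFM] *Learning-based Mechanism Design: Truthful, Expressive and Efficient Continuum Approaches for Utility Maximization.* Manuscript.

R. Ben Moshe, S. Hart and N. Nisan. Monotonic mechanisms for selling multiple goods. arXiv:2210.17150, 2022.

B. R. Chaudhury, J. Garg, E. Sharma and J. Song. Non-linear pricing restores tractability for a data seller. arXiv:2609.36589, 2026.

R. Frongillo and I. Kash. General truthfulness characterizations via convex analysis. arXiv:1211.3043, 2012.

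P. Hammond. Straightforward individual incentive compatibility in large economies. *Review of Economic Studies* 46, 1979.

S. Hart and N. Nisan. Extending mechanisms. arXiv:2610.27839, 2026.

S. Hart and P. Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. *Theoretical Economics* 10, 2015.

J.-B. Hiriart-Urruty. Extension of Lipschitz functions. *Journal of Mathematical Analysis and Applications* 77, 1980.

P. Lahr and A. Niemeyer. Extreme points in multi-dimensional screening. Preprint, 2024.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 1934.

J.-C. Rochet. The taxation principle and multi-time Hamilton–Jacobi equations. *Journal of Mathematical Economics* 14, 1985.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.

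A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. arXiv:1502.05666, 2015.

# Appendix

## A Further Related Works

**Characterization of Truthful Mechanisms** Rochet (1985, 1987) relates incentive compatibility to convexity of the indirect utility, and Frongillo & Kash (2012) develop the associated duality. The function $g$ of Section 5 is the *canonical pricing function* of Hart & Reny (2015), studied further by Ben Moshe et al. (2022) and Hart & Nisan (2026). For finitely many types, it is the maximum of affine functions used in convex interpolation (Taylor et al., 2015, Theorem 1).

**Convexifying Menus** Taking the convex hull of a menu is a known idea. Chaudhury et al. (2026, Appendix A.3) convexify a data seller's prices without losing revenue. Hart & Nisan (2026) obtain the closed convex hull of a menu's prices by two conjugations; it can be infinite, as their Example 2 shows. The closest idea to ours is the *extended menu* of Lahr & Niemeyer (2024), which we cite from memory. It adds the polar cone of the type space to the convex hull of a menu. Formula (1) similarly adds the cone $\{(w,r):r\ge L\|w\|\}$ and takes the lower boundary.

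**Extending Convex Functions** Taking an infimum against $L\|\cdot\|$ is the Pasch–Hausdorff regularization, familiar from Lipschitz extension (McShane, 1934). It is well known to preserve convexity; see Hiriart-Urruty (1980).

## B Omitted Proofs

### B.1 Proof of Theorems 3.4 and 3.5

*Proof.* We prove the cycle of implications in Theorem 3.4, carrying along the extra conditions of Theorem 3.5.

**Class 3 ⇒ Class 2.** A full menu is a menu.

**Class 2 ⇒ Class 1.** A player's report does not affect her menu. A misreport therefore gives her an entry of the same menu, which is no better than her optimal one. This is (IC). If the menu is full and satisfies no-buy-no-pay, the bundle $0$ gives her utility $-P_i(0;\boldsymbol t_{-i})\ge0$, so (IR) holds as well.

**Class 1 ⇒ Class 3.** Fix $i$ and $\boldsymbol t_{-i}$, and define $q$, $S$, $C$, $L$ and $f$ as in Section 4. For every type $t$, every $y\in\mathbb R^m$ and every $(z,r)\in C$,
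$$\langle t,y\rangle-\big(r+L\|y-z\|\big)\ \le\ \langle t,z\rangle-r\ \le\ \langle t,x(t)\rangle-q(t).\tag{2}$$
The first step is Cauchy–Schwarz. The second holds on $S$ by (IC), and by (IR) for the null contract if it was included. It is linear in $(z,r)$, so it holds on $C$.

By (2), the infimum in (1) is taken over a non-empty set that is bounded below. Hence $f$ is real-valued, and
$$\langle t,y\rangle-f(y)\ \le\ \langle t,x(t)\rangle-q(t)\qquad\text{for all }t\text{ and }y.\tag{3}$$

Definition (1) gives $f(z)\le r$ for every $(z,r)\in S$. In particular $f(x(t))\le q(t)$, so (3) is an equality at $y=x(t)$. Under the price $P=c+f$, the bundle $x(t)$ is therefore optimal for type $t$ and costs $c(x(t))+q(t)=p(t)$. If (IR) holds, then $(0,0)\in S$, so $P(0)=f(0)\le0$.

Finally, take $(z,r),(z',r')\in C$ and $\lambda\in[0,1]$. Using their convex combination in (1) and applying the triangle inequality gives
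$$f\big(\lambda y+(1-\lambda)y'\big)\ \le\ \lambda\big(r+L\|y-z\|\big)+(1-\lambda)\big(r'+L\|y'-z'\|\big).$$
Taking the infimum over both contracts shows that $f$ is convex.

Doing this for every $i$ and $\boldsymbol t_{-i}$ gives a full-menu mechanism with pricing rule decomposition that reproduces $(\boldsymbol x,\boldsymbol p)$ at every profile. It satisfies no-buy-no-pay whenever $(\boldsymbol x,\boldsymbol p)$ satisfies (IR). ∎

### B.2 Proof of Proposition 5.1

*Proof.* Fix $i$ and $\boldsymbol t_{-i}$, and suppress them. Let $y$ be any optimal bundle for type $t$. Type $t$ weakly prefers $y$ to $x(s)$, and type $s$ weakly prefers $x(s)$ to $y$. Adding these two inequalities cancels $c$ and the prices, leaving
$$\langle s-t,\ x(s)-y\rangle\ge0.$$

Taking $y=x(t)$ shows that the coordinate $x_j$ is non-decreasing in the direction of the $j$th unit vector $e_j$. Taking $s=t\pm e_j/k$, for $t$ in the interior of $\mathcal T_i$ and $k$ large, shows that every optimal $y$ satisfies
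$$x_j(t-e_j/k)\ \le\ y_j\ \le\ x_j(t+e_j/k).$$
All optimal bundles thus have the same $j$th coordinate unless
$$\lim_{k\to\infty}\big[x_j(t+e_j/k)-x_j(t-e_j/k)\big]>0.$$

Now let $\boldsymbol t_{-i}$ vary. The profiles with $t_i$ interior at which this limit is positive form a Borel set. A monotone function has countably many jumps, so this set meets each line parallel to the $t_{ij}$-axis in a countable set. By Fubini's theorem it is Lebesgue-null. The boundary of the convex set $\mathcal T_i$ is also null. The union of these exceptional sets of profiles over all $i$ and $j$ therefore has $\mathcal F$-probability zero. ∎
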